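# Characterizing Stable Fair Re-Weighting In Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to make a retrained model fairer is to give more weight to the groups that had high loss in the previous round. In *performative prediction*, the same losses also determine which users stay. We ask how much extra weight such a rule can give while remaining stable however strongly users react. We answer with a **necessary and sufficient condition** on the weight function and the retraining step size $\eta$. For squared losses with a known upper bound, undamped re-weighting can favor one user over another by a factor of $e$, and no more. Without a known bound the limit is exactly $2/\eta$, and clipping the rule of Jin et al. (2024) attains it. With a known bound, damping raises the limit to $e^{\Theta(1/\eta)}$, and we find the optimal rule. Every rule that violates the condition has an attracting cycle on a linear regression problem with standard retention dynamics.

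## 1 Introduction

Supervised learning usually treats the data distribution as fixed. On digital platforms, however, users who are served badly tend to leave, and the next model is trained on those who remain (Hashimoto et al. 2018; Zhang et al. 2019). Such feedback is described by **performative prediction** (Perdomo et al. 2020) and its state-dependent extension, SDPP (Brown et al. 2022). Retraining in this setting can settle at a solution that marginalizes small groups.

Jin et al. (2024) proposed three fairness mechanisms for SDPP. Two are penalties. The third is a **re-weighting method**, which multiplies the weight of each group by $1+\rho L$, where $L$ is the group's loss under the previous model. It is attractive because each round remains an ordinary weighted risk minimization. It also creates a second feedback loop: a high loss raises a group's weight while reducing its size.

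In this paper, we ask: *how much priority can re-weighting give to disadvantaged groups without losing stability?* We allow any continuous nondecreasing weight function, and a step size $\eta\in(0,1]$ toward the retrained model. We determine exactly which choices are stable under all retention dynamics. For squared losses, the largest ratios between per-user weights are as follows.

| | Undamped ($\eta=1$) | Step size $\eta$ |
|---|---|---|
| Losses at most $\bar\ell$ | $e$ | $e^{\Theta(1/\eta)}$, with an exact formula |
| No known loss bound | $2$ | $2/\eta$ |
| Rule $1+\rho L$ is stable iff | $\rho\bar\ell\le 1$ | $\rho\bar\ell\le(2-\eta)(2-2\eta+\eta^2)/\eta^3$ |

Earlier guarantees for fair retraining are sufficient conditions that require the data to react weakly to the model (Jin et al. 2024; Peet-Pare et al. 2022). Results on iteratively re-weighted least squares concern fixed data. To our knowledge, no exact condition or limit on priority was known for a population that reacts. App. A discusses related works.

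Section 2 gives the background, and Section 3 formulates the problem and shows that re-weighting can oscillate. Section 4 introduces two new rules, which Section 5 shows to be optimal. All proofs are in App. B.

## 2 Preliminaries

**Losses.** There are finitely many groups $s\in\mathcal S$, each with a fixed data distribution. Group $s$ has a continuous expected loss $L_s:\Theta\to[0,\infty)$, where $\Theta\subset\mathbb R^d$ is compact and convex.

**Definition 2.1 (Loss class).** Let $m>1$ and $\bar\ell\in(0,\infty]$. A problem belongs to $\mathcal C_m(\bar\ell)$ if every $L_s^{1/m}$ is convex, every $L_s\le\bar\ell$ on $\Theta$, and $\sum_sL_s$ is strictly convex.

The case $m=2$ covers mean estimation, least squares, ridge regression and the squared hinge loss. The losses usually assumed in performative prediction are covered as well.

**Lemma 2.2.** If $L\ge0$ is $\gamma$-strongly convex and $\beta$-smooth on $\mathbb R^d$, then $L^{1/m}$ is convex for $m=2\beta/(2\beta-\gamma)$.

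**Population.** Let $n_s^{(t)}>0$ be the size of group $s$ after it has responded to the model $\theta^{(t)}$.

**Definition 2.3 (Retention dynamics).** Each group has a continuous nonincreasing equilibrium size $N_s:[0,\infty)\to(0,\infty)$, and
$$n_s^{(t)}=(1-\lambda_s^{(t)})\,n_s^{(t-1)}+\lambda_s^{(t)}N_s\big(L_s(\theta^{(t)})\big),$$
where the rates $\lambda_s^{(t)}$ are arbitrary numbers in $[\lambda_0,1]$ for some $\lambda_0>0$.

No bound is placed on the slope of $N_s$. The standard example is the model of Hashimoto et al. (2018),
$$n_s\leftarrow\nu(L_s)\,n_s+b_s, \tag{1}$$
with arrival rates $b_s>0$ and a continuous nonincreasing retention curve $\nu$ taking values in $[0,1)$. The **$k$-delayed** schema applies (1) $k$ times per deployment, and the **conventional** schema is $k=1$. Both satisfy Definition 2.3, with $N_s=b_s/(1-\nu)$ and $\lambda_s=1-\nu^k$.

## 3 Oscillation under fair re-weighting

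**Problem formulation.** A **rule** is a continuous, positive, nondecreasing function $\omega$ of the loss. Its **priority** is $\sup_L\omega(L)/\omega(0)$, the largest factor by which it can favor one user over another. Given a rule and a step size $\eta\in(0,1]$, the learner repeats
$$\hat\theta^{(t)}=\arg\min_{\theta\in\Theta}\sum_s n_s^{(t)}\,\omega\big(L_s(\theta^{(t)})\big)L_s(\theta),\qquad \theta^{(t+1)}=(1-\eta)\theta^{(t)}+\eta\,\hat\theta^{(t)}. \tag{2}$$
The minimizer is unique by strict convexity. The method of Jin et al. is the case $\omega(L)=1+\rho L$, $\eta=1$. Following their terminology, $(\theta,n)$ is a **Fair-PS** (fair performatively stable) **solution** if $n_s=N_s(L_s(\theta))$ for all $s$ and (2) returns $\hat\theta=\theta$.

**Weak performativity does not ensure stability.** The Fair-RRM convergence theorem of Jin et al. states that their method converges for any $\rho$ if the transition map is sufficiently insensitive. For re-weighting, an additional condition is needed.

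**Example 3.1.** Two groups have data $z=1$ and $z=-1$, with loss $(\theta-z)^2$ on $[-1,1]$. Their fractions start at $(3/4,1/4)$ and equal $(1/2,1/2)$ after every deployment, so the transition map has sensitivity zero. The first round of their method is plain risk minimization and gives $\theta^{(1)}=1/2$. After that,
$$\theta^{(t+1)}=-\frac{2\rho\,\theta^{(t)}}{1+\rho+\rho(\theta^{(t)})^2}.$$
For $\rho=4/3$ the model alternates between $1/2$ and $-1/2$ forever.

Their argument accounts for the change in the distribution between rounds, but not for the change in the weights. The example does not concern their two penalty methods.

## 4 Finding stable re-weighting rules

### 4.1 Stable rules

A learner rarely knows how users will react, so we ask for a guarantee that does not depend on this.

**Definition 4.1 (Stability).** The pair $(\omega,\eta)$ is *stable* on a class of problems if $\|\theta^{(t+1)}-\theta^{(t)}\|\to0$ for every problem in the class, all retention dynamics, and every initial state.

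In particular, Fair-RRM with a stable rule meets its stopping criterion at every positive tolerance.

### 4.2 Two designs

**Clipped re-weighting.** When no loss bound is known, we use $\omega(L)=\min\{1+\rho L,\,K\}$ with $\rho>0$ and $K>1$.

**Extremal re-weighting.** Suppose $\bar\ell<\infty$ is known. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$, and put $S_i=\prod_{j\le i}(1-\eta\xi_j)$. Define
$$w^*(x)=\mathbb E\prod_{i\ge1}\big(1-(1-x)S_i\big)^{m-1}\quad(0\le x\le1),\qquad \omega^*(L)=w^*\big((L/\bar\ell)^{1/m}\big). \tag{3}$$
For $m=2$ and $\eta=1$, this turns out to be $\omega^*(L)=\exp\big(\sqrt{L/\bar\ell}-1\big)$.

## 5 Theoretical analysis

Write $R=\bar\ell^{1/m}$ and $w(x)=\omega(x^m)$. When $R=\infty$, the interval $[0,R]$ means $[0,\infty)$.

**Theorem 5.1 (Characterization of stable rules).** The pair $(\omega,\eta)$ is stable on $\mathcal C_m(\bar\ell)$ if and only if, for all $x<y$ in $[0,R]$,
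$$\mathbb E\big[U^{m-1}w(U)\big]\le y^{m-1}w(x),\qquad U\sim\mathrm{Unif}\big[x,\;x+\eta(y-x)\big]. \tag{C}$$

(i) If (C) holds, every limit point of $(\theta^{(t)},n^{(t)})$ is a Fair-PS solution. If there are finitely many such solutions, the iterates converge to one of them.

(ii) If (C) fails, some linear regression problem in $\mathcal C_m(\bar\ell)$, with loss $|\text{residual}|^m$ and $\Theta$ a simplex, has an attracting nonconstant cycle. The population follows (1) under a $k$-delayed schema, with one smooth, strictly decreasing retention curve shared by all groups. If $\eta=1$, the conventional schema suffices.

Condition (C) makes each update a descent step for the group-level penalty $\sum_s n_s\int_0^{L_s}\omega$. Descent is normally only sufficient for convergence. Part (ii) shows that a reacting population can turn any violation of (C), however small, into a permanent cycle.

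**Largest priority.** We can now optimize over all stable rules.

**Theorem 5.2 (Optimal rule for bounded losses).** Let $\bar\ell<\infty$. The pair $(\omega^*,\eta)$ is stable on $\mathcal C_m(\bar\ell)$, and every stable pair $(\omega,\eta)$ satisfies $\omega(L)/\omega(\bar\ell)\ge\omega^*(L)$ for all $L\le\bar\ell$. Hence the largest stable priority is $K^*=1/w^*(0)$. It satisfies
$$(m-1)\frac{1-\eta}{\eta}\le\ln K^*\le\frac{\pi^2(m-1)}{3\eta}.$$
For $\eta=1$ we have $\ln K^*=\int_0^1\frac{1-u^{m-1}}{1-u}\,du$, so $K^*=e$ when $m=2$.

**Theorem 5.3 (Affine and clipped rules).**

(i) For $\bar\ell<\infty$, the rule $1+\rho L$ is stable on $\mathcal C_2(\bar\ell)$ if and only if $\rho\bar\ell\le(2-\eta)(2-2\eta+\eta^2)/\eta^3$.

(ii) Every rule that is stable on $\mathcal C_2(\infty)$ has priority at most $2/\eta$. For every $\rho>0$, the clipped rule is stable on $\mathcal C_2(\infty)$ if and only if $K\le2/\eta$.

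The next result supplies the condition missing in Example 3.1. For retention dynamics, it also removes the sensitivity assumption.

**Theorem 5.4 (Smooth, strongly convex losses).** Consider the problems whose group losses are nonnegative, $\gamma$-strongly convex and $\beta$-smooth on $\mathbb R^d$, and at most $\bar\ell<\infty$ on $\Theta$. On this class, the rule $1+\rho L$ with $\eta=1$ is stable if and only if
$$\rho\bar\ell\le\frac{\gamma}{2\beta-\gamma}.$$

**Consequences for fairness.** Let a majority $a$ have data $0$ and a minority $b$ have data $1$, with squared loss on $[0,1]$. Under a rule of priority $K$, every Fair-PS solution has $\theta/(1-\theta)\le Kn_b/n_a$. Its loss disparity is therefore
$$L_b-L_a=1-2\theta\ge1-2Kn_b/n_a.$$
If $n_b/n_a=0.01$, every undamped rule that is stable on $\mathcal C_2(1)$ leaves a disparity above $0.94$. Risk minimization leaves $0.98$. To protect a small group, stable re-weighting must be damped.

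These limits come from the reaction of the population. Without it, a rule of infinite priority can converge.

**Proposition 5.5.** If the group sizes are constant, the rule $1+\frac12\ln(1+L)$ with $\eta=1$ gives $\|\theta^{(t+1)}-\theta^{(t)}\|\to0$ on every problem in $\mathcal C_2(\infty)$.

## 6 Conclusions & limitations

We characterized the loss-based re-weighting rules that are stable under all retention dynamics, and found the rules of largest priority. The characterization is a worst-case one. Our cycles use a steep retention curve and may need many groups, so a rule that violates (C) can still work on a particular population. The theory does not cover shifts within groups, retention that depends on other groups' losses, or weights computed from a longer history.

## A Related works

**Performative prediction.** Perdomo et al. (2020) and Brown et al. (2022) prove convergence by contraction. Beyond the contraction regime, computing a stable point is PPAD-hard in general (Anagnostides et al. 2026), while online algorithms reach stable mixtures of models (Farina and Perdomo 2026). We consider single models and use the monotonicity of retention.

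**Long-term fairness.** Hashimoto et al. (2018) give a local instability condition for risk minimization under (1). Zhang et al. (2019) prove monotone convergence for two groups under fairness constraints. Dean et al. (2024) use total risk as a potential for participation dynamics with several learners. Our sufficiency proof is a potential argument of the same kind.

**Re-weighted least squares.** With fixed sizes and $m=2$, (2) is iteratively re-weighted least squares, also known as the Kačanov iteration. Osborne (1985) proves local convergence for $\ell_p$ regression with $p<3$. Adil et al. (2019) and Storn (2026) modify the iteration to handle larger $p$. The closest result is by Heid and Wihler (2022), who prove convergence for increasing weights by energy descent under sufficient damping. For the clipped rule, their Corollary 2.7 gives the sufficient condition $\eta<2/(3K-2)$ on fixed data. Theorem 5.3 gives the exact condition $\eta\le2/K$ under all retention dynamics.

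**Techniques.** Requiring stability for every monotone feedback follows absolute stability theory (Zames and Falb 1968), and Lemma B.2 is an inequality in that tradition. Disproving convergence by building a problem around a prescribed cycle is also the approach of Goujaud et al. (2023).

## B Proofs for the theoretical results

Put $r_s=L_s^{1/m}$, $f(u)=u^{m-1}w(u)$ and $F(x)=\int_0^xf$. Define
$$\Delta(x,y)=\eta\,w(x)y^{m-1}(y-x)-\big[F(x+\eta(y-x))-F(x)\big].$$
Condition (C) says that $\Delta(x,y)\ge0$ whenever $x<y$.

### B.1 Proof of Lemma 2.2

Restrict $L$ to a unit-speed line. Nonnegativity and smoothness give $(L')^2\le2\beta L$, and strong convexity gives $L''\ge\gamma$ almost everywhere. For $\delta>0$, the function $(L+\delta)^{1/m}$ has a locally Lipschitz derivative. Its second derivative has the sign of
$$(L+\delta)L''-(1-1/m)(L')^2\ge\gamma L-\tfrac{\gamma}{2\beta}\cdot2\beta L=0.$$
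So it is convex, and we let $\delta\to0$. ∎

### B.2 Proof of Theorem 5.1: sufficiency and part (i)

We first present two lemmas.

**Lemma B.1.** If (C) holds, then $\Delta(x,y)>0$ whenever $0\le y<x\le R$.

*Proof.* Let $p=2(m-1)/\eta$. We claim that $f(u)/u^p$ is nonincreasing for $u>0$. Otherwise there are $p'>p$ and $0<u_0<u_1$ with $f(u_1)/u_1^{p'}>f(u_0)/u_0^{p'}$. Let $x_0$ minimize $f(u)/u^{p'}$ on $[u_0,u_1]$. Then $x_0<u_1$, and $f(u)\ge f(x_0)(u/x_0)^{p'}$ on $[x_0,u_1]$. Applying (C) to the pair $(x_0,(1+h)x_0)$ with small $h>0$ gives
$$1+p'\eta h/2+O(h^2)\le(1+h)^{m-1}.$$
This contradicts $p'\eta/2>m-1$ and proves the claim.

Now let $y<x$ and $z=x+\eta(y-x)$, and let $U$ be uniform on $[z,x]$. Then
$$\Delta(x,y)=\eta(x-y)\big[\mathbb Ef(U)-w(x)y^{m-1}\big].$$
This is positive if $y=0$. If $y>0$, concavity of the logarithm gives $\mathbb E\ln U>\frac12\ln(xz)$ and $z\ge x^{1-\eta}y^\eta$. By the claim and Jensen's inequality,
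$$\mathbb Ef(U)\ge f(x)\,e^{p\,\mathbb E\ln(U/x)}>f(x)(z/x)^{p/2}\ge f(x)(y/x)^{m-1}=w(x)y^{m-1}.\qquad∎$$

Under retention dynamics, all sizes remain in a compact subinterval of $(0,\infty)$. Let $\bar n$ bound them, and let $\bar r$ bound every $r_s$ on $\Theta$.

**Lemma B.2.** Fix a group and put $\phi_t=F(r_s(\theta^{(t)}))$. For any sequence of models and any $\tau$,
$$\sum_{t=0}^{\tau}n_s^{(t)}(\phi_t-\phi_{t+1})\le2\bar nF(\bar r).$$

*Proof.* Drop the index $s$ and write $x_t=r(\theta^{(t)})$. For $u\in[0,\bar r]$, let $M=N(u^m)$. We claim that
$$\mathbf 1\{u<x_t\}\,(n^{(t)}-n^{(t-1)})\le\min\{n^{(t)},M\}-\min\{n^{(t-1)},M\}.$$
Recall that $n^{(t)}$ lies between $n^{(t-1)}$ and $N(x_t^m)$.

- If $u<x_t$, then $n^{(t)}\le\max\{n^{(t-1)},M\}$. Hence $(n^{(t)}-M)_+\le(n^{(t-1)}-M)_+$, which is the claim.
- If $u\ge x_t$, then $n^{(t)}\ge\min\{n^{(t-1)},M\}$, so the right side is nonnegative.

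Sum the claim over $t=1,\dots,\tau$ and integrate against $f(u)\,du$. This gives $\sum_{t=1}^\tau\phi_t(n^{(t)}-n^{(t-1)})\le\bar nF(\bar r)$. Summation by parts adds the term $n^{(0)}\phi_0-n^{(\tau)}\phi_{\tau+1}$, which is also at most $\bar nF(\bar r)$. ∎

*Proof of sufficiency and (i).* Fix a round $t$, and write $x_s=r_s(\theta^{(t)})$ and $y_s=r_s(\hat\theta^{(t)})$. By convexity of $r_s$ and optimality of $\hat\theta^{(t)}$, the function
$$h\mapsto\sum_sn_s^{(t)}w(x_s)\big(y_s+h(x_s-y_s)\big)^m$$
attains its minimum over $[0,1]$ at $h=0$. Differentiating gives
$$\sum_sn_s^{(t)}w(x_s)y_s^{m-1}(y_s-x_s)\le0. \tag{4}$$
Convexity also gives $r_s(\theta^{(t+1)})\le x_s+\eta(y_s-x_s)$. Since $F$ is increasing,
$$\sum_sn_s^{(t)}\Delta(x_s,y_s)\le\sum_sn_s^{(t)}\big[F(r_s(\theta^{(t)}))-F(r_s(\theta^{(t+1)}))\big].$$
Each term on the left is nonnegative by (C) and Lemma B.1. By Lemma B.2, the sums of the right side over $t$ are bounded above. Hence $\Delta(x_s,y_s)\to0$ for every $s$.

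Let $(\theta,\hat\theta,n)$ be a limit point of $(\theta^{(t)},\hat\theta^{(t)},n^{(t)})$. Lemma B.1 gives $L_s(\theta)\le L_s(\hat\theta)$ for all $s$. By continuity, $\hat\theta$ minimizes $\sum_sn_s\omega(L_s(\theta))L_s(\cdot)$. The minimizer is unique, so $\theta=\hat\theta$. Compactness now gives $\|\hat\theta^{(t)}-\theta^{(t)}\|\to0$, which is stability.

Finally, let $d_t=|n_s^{(t)}-N_s(L_s(\theta^{(t)}))|$. Uniform continuity gives $d_t\le(1-\lambda_0)d_{t-1}+o(1)$, so $d_t\to0$. Every limit point is therefore a Fair-PS solution. The steps of $(\theta^{(t)},n^{(t)})$ tend to zero, so the set of limit points is connected. If it is finite, it is a single point. ∎

### B.3 Proof of Theorem 5.1: necessity and part (ii)

We reduce the existence of a cycle to linear inequalities. One family of groups then exploits the violation of (C), and further families enforce the remaining inequalities.

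**Step 1: cycles from profiles.** Fix a period $J\ge3$, with time indices taken modulo $J$. Let $\Theta$ be the standard simplex with vertices $v_0,\dots,v_{J-1}$. Let $(\vartheta_t)$ be the unique periodic solution of
$$\vartheta_{t+1}=(1-\eta)\vartheta_t+\eta v_t.$$
It lies in $\Theta$. It is nonconstant because the vertices are distinct.

A *profile* is a pair of real $J$-periodic sequences with $x_{t+1}=(1-\eta)x_t+\eta y_t$ and $|y_t|\le R$. Either sequence determines the other. A profile with arrival rate $b$ contributes $J$ groups, indexed by $i$. Each has arrival rate $b$ and loss
$$\Big|\sum_t\theta_t\,y_{t+i}\Big|^m\le\bar\ell.$$
The residual of group $i$ is $y_{t+i}$ at $v_t$ and $x_{t+i}$ at $\vartheta_t$.

Fix $\nu$ and $k$. Along the orbit $(\vartheta_t)$, the size update is an affine contraction. So group $i$ has unique periodic sizes $b\,n_{t+i}$, where $(n_t)$ depends on the profile but not on $b$ or $i$. Define the *signature* of the profile by
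$$g_j=\sum_t n_t\,w(|x_t|)\,\mathrm{sgn}(y_t)|y_t|^{m-1}\,(x_{t+j}-x_t).$$
For finitely many profiles, let $G$ be the sum of their signatures weighted by their arrival rates. Note that $G_0=0$.

Consider the objective (2) formed at $\vartheta_t$ with the periodic sizes. We have
$$\eta(y_{t+j}-y_t)=(x_{t+j+1}-x_t)-(1-\eta)(x_{t+j}-x_t)-(x_{t+1}-x_t).$$
So the derivative of the objective at $v_t$ in direction $v_{t+j}-v_t$ equals $\frac m\eta[G_{j+1}-(1-\eta)G_j-G_1]$. Suppose that
$$G_{j+1}-(1-\eta)G_j>G_1\qquad\text{for all }j\ne0. \tag{5}$$
Then $v_t$ is the unique minimizer, and $(\vartheta_t)$ is a cycle of (2).

The cycle is attracting. Since (5) is strict, the minimizer is still exactly $v_t$ at all nearby states. While this holds, $\theta^{(t)}-\vartheta_t$ is multiplied by $1-\eta$ in each round. The deviation of the sizes contracts by a factor of at most $\nu(0)<1$, up to an error that vanishes with $\|\theta^{(t)}-\vartheta_t\|$. Small deviations therefore stay small and tend to zero.

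It remains to arrange (5).

**Step 2: a profile with $g_1<0$.** Since (C) fails, continuity gives $0<x^\circ<y^\circ\le R$ with $\Delta(x^\circ,y^\circ)<0$. Put $z^\circ=x^\circ+\eta(y^\circ-x^\circ)$ and $c=\eta x^\circ/9$.

For small $\delta>0$, choose a continuous nonincreasing $\nu$ that equals $1-\delta$ at losses up to $(c-\delta)^m$ and equals $0$ at losses from $c^m$ on.

Take the profile that jumps up once and returns slowly:
$$x_0=x^\circ,\qquad x_t=z^\circ-\frac{t-1}{J-1}(z^\circ-x^\circ)\quad(1\le t\le J-1).$$
Here $y_0=y^\circ$, and $y_t=x_t-O(1/J)$ lies in $(0,R]$ for $t\ne0$ and large $J$. All $x_t$ exceed $c$, so $n_t=1$. The signature $g^\circ$ is thus independent of $\delta$ and $k$. By convergence of Riemann sums,
$$g_1^\circ\longrightarrow w(x^\circ)(y^\circ)^{m-1}(z^\circ-x^\circ)-\int_{x^\circ}^{z^\circ}f=\Delta(x^\circ,y^\circ)<0\qquad(J\to\infty).$$
Fix $J$ so large that $g_1^\circ<0$, and give this profile arrival rate $1$.

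**Step 3: correcting the other coordinates.** For $j\notin\{0,1\}$ and $c\le|c'|\le3c$, consider the profile with
$$x_0=c-\delta,\qquad x_j=c',\qquad x_t=c\ \text{ otherwise}.$$
It is admissible because $|y_t|\le9c/\eta=x^\circ$. Its sizes are $n_t=1$ for $t\ne0$ and $n_0=\sum_{i=0}^k(1-\delta)^i$. As $\delta\to0$, we have $n_0\to k+1$ and $y_0\to c$, so its signature converges to
$$g_l=\tilde g_l+k\,f(c)\,(c'-c)\,\mathbf 1\{l=j\}. \tag{6}$$
Here $\tilde g$ is the signature of the limiting profile computed with all $n_t=1$. It does not depend on $k$.

For each $j\notin\{0,1\}$ with $g_j^\circ\ne0$, add one such profile. Take $c'=3c$ if $g_j^\circ<0$ and $c'=-c$ if $g_j^\circ>0$, with arrival rate $|g_j^\circ|/(2kcf(c))$. Let $\delta\to0$ and then $k\to\infty$. By (6), $G_1\to g_1^\circ<0$ and every other coordinate of $G$ tends to $0$. This limit satisfies (5). Hence (5) holds for some finite $k$ and some $\delta>0$.

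If $\eta=1$, we can keep $k=1$. In this case (5) reads $G_j>G_1$ for all $j\ne1$, so only the negative coordinates $g_j^\circ$ with $j\neq1$ need correcting. For each of them take $c'=c+h$, with arrival rate $|g_j^\circ|/(hf(c))$.

In $\tilde g_l$, the differences $x_{t+l}-x_t$ are $O(h)$ and sum to zero, while their coefficients are $f(c)+o(1)$. Thus $\tilde g=o(h)$. Letting $\delta\to0$ and then $h\to0$ gives a limit with $G_1<0\le G_j$ for all $j\ne1$. Again (5) holds for suitable positive $h$ and $\delta$.

**Step 4: regularity.** Add the profile $y=(c,0,\dots,0)$ with a tiny arrival rate. Its losses sum to $\sum_t|c\theta_t|^m$, so the problem now belongs to $\mathcal C_m(\bar\ell)$. Then replace $\nu$ by a uniformly close, smooth, strictly decreasing curve with values in $[0,1)$. The periodic sizes depend continuously on $\nu$, so both changes preserve (5). ∎

### B.4 Proof of Theorem 5.2

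Rescale so that $\bar\ell=1$.

**Bounds on $w^*(0)$.** Let $\mu_j=\mathbb E(1-\eta\xi_1)^j$. The inequality $e^{-u}\ge(2-u)/(2+u)$ for $u\ge0$ gives
$$\mu_j\le\frac{1-e^{-j\eta}}{j\eta}\le\frac1{1+j\eta/2}.$$
By Jensen's inequality,
$$-\ln w^*(0)\le(m-1)\sum_{i\ge1}\mathbb E[-\ln(1-S_i)]=(m-1)\sum_{j\ge1}\frac{\mu_j}{j(1-\mu_j)}\le\frac{\pi^2(m-1)}{3\eta}.$$
Since $S_i\ge(1-\eta)^i$, we also have $-\ln w^*(0)\ge(m-1)\sum_{i\ge1}(1-\eta)^i=(m-1)(1-\eta)/\eta$.

Almost surely $\sum_iS_i<\infty$, so $w^*$ is continuous by dominated convergence. It is also positive and nondecreasing, with $w^*(1)=1$. Thus $\omega^*$ is a rule.

**No stable rule has larger priority.** Starting from $U_0=x$, set $U_i=U_{i-1}+\eta\xi_i(1-U_{i-1})$. Then $U_i=1-(1-x)S_i\to1$ almost surely. Condition (C) with $y=1$ says that $w(x)\ge\mathbb E[U_1^{m-1}w(U_1)]$. Iterating and using bounded convergence,
$$w(x)\ge\mathbb E\big[(U_1\cdots U_i)^{m-1}w(U_i)\big]\longrightarrow w(1)\,w^*(x).$$

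**The extremal rule is stable.** Conditioning on $\xi_1$ gives
$$w^*(x)=\mathbb E\big[U_1^{m-1}w^*(U_1)\big]. \tag{7}$$
Each factor $(1-S_i+S_ie^v)^{m-1}$ is log-convex in $v$. Products and limits preserve log-convexity, and so do expectations, by Hölder's inequality. Hence $v\mapsto\ln w^*(e^v)$ is convex. For $0<x\le u\le y\le1$, this implies
$$\frac{w^*(u)}{w^*(x)}\le\frac{w^*(u/y)}{w^*(x/y)}.$$
Take $U$ as in (C), and apply (7) at the point $x/y$:
$$\frac{\mathbb E[U^{m-1}w^*(U)]}{w^*(x)}\le y^{m-1}\,\frac{\mathbb E[(U/y)^{m-1}w^*(U/y)]}{w^*(x/y)}=y^{m-1}.$$
This is (C) for $x>0$, and the case $x=0$ follows by continuity.

**The case $\eta=1$.** Equation (7) reads $(1-x)w^*(x)=\int_x^1u^{m-1}w^*(u)\,du$. Differentiating gives
$$(\ln w^*)'(x)=\frac{1-x^{m-1}}{1-x}. \tag{8}$$
Integrating over $[0,1]$ gives the formula for $K^*$. For $m=2$, it gives $w^*(x)=e^{x-1}$. ∎

### B.5 Proof of Theorem 5.3

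Let $m=2$ and $z=x+\eta(y-x)$. Multiply (C) by $2(z-x)$ and subtract $w(x)(z^2-x^2)$ from both sides. It becomes
$$2\int_x^zu\,\big(w(u)-w(x)\big)\,du\le\Big(\frac2\eta-1\Big)w(x)(z-x)^2. \tag{9}$$

*(i)* Rescale so that $\bar\ell=1$, and put $b=2-\eta$. For $w(u)=1+\rho u^2$, (9) reads $\rho(z+x)^2\le(2b/\eta)(1+\rho x^2)$. The worst case is $y=1$, where $z+x=\eta+bx$. So (C) is equivalent to
$$\rho\max_{0\le x\le1}\Big[(\eta+bx)^2-\frac{2b}{\eta}x^2\Big]\le\frac{2b}{\eta}.$$
The bracket is concave. Its maximizer is $x=\eta^2/(2-\eta b)\le1$, and its maximum is $2\eta^2/(2-\eta b)$. The condition is therefore $\rho\le b(2-\eta b)/\eta^3$.

*(ii)* At $x=0$, (C) says that $\eta\int_0^1\xi\,w(\eta\xi y)\,d\xi\le w(0)$. Letting $y\to\infty$ gives $\sup w\le2w(0)/\eta$.

Conversely, let $K\le2/\eta$. Rescale the clipped rule to $w(u)=1+(K-1)\min\{u^2,1\}$. If $x\ge1$, the left side of (9) is zero. If $x<1$, it equals $(K-1)I$, where
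$$I=\begin{cases}\frac12(z+x)^2(z-x)^2,&z\le1,\\[2pt](1+x^2)(z-x)^2-2\big(xz-\frac{1+x^2}2\big)^2,&z>1.\end{cases}$$
In both cases $I\le(1+x^2)(z-x)^2$. Since $2/\eta-1\ge\max\{K-1,1\}$, we have
$$(K-1)(1+x^2)\le(2/\eta-1)\big(1+(K-1)x^2\big).$$
Hence (9) holds. ∎

### B.6 Proof of Theorem 5.4

**Sufficiency.** By Lemma 2.2, the problems lie in $\mathcal C_m(\bar\ell)$, where $m-1=\gamma/(2\beta-\gamma)\in(0,1]$. Rescale so that $w(x)=1+\tau x^m$ on $[0,1]$, with $\tau=\rho\bar\ell\le m-1$. For $0<x<1$,
$$(\ln w)'(x)\le\frac{m(m-1)x^{m-1}}{1+(m-1)x^m}\le m-1\le\frac{1-x^{m-1}}{1-x}.$$
The first step uses $\tau\le m-1$, the second the weighted AM–GM inequality, and the third the concavity of $x^{m-1}$. By (8), $w/w^*$ is nonincreasing. Since $w^*$ satisfies (C), so does $w$.

**Necessity.** Suppose $\rho\bar\ell>\gamma/(2\beta-\gamma)$. Choose $a>0$ such that $\beta a^2/2<\bar\ell$ and $\tau:=\rho\beta a^2/2>\gamma/(2\beta-\gamma)$. For $0<h<a$, define $L_+$ by $L_+(a)=L_+'(a)=0$, with $L_+''=\gamma$ on $[-h,h]$ and $L_+''=\beta$ elsewhere. Put $L_-(\theta)=L_+(-\theta)$ and $\Theta=[-h,h]$, and give the two groups equal constant sizes.

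On $\Theta$ we have $L_\pm(\theta)=L_0\mp g\theta+\gamma\theta^2/2$, where $L_0\to\beta a^2/2$ and $g\to\beta a$ as $h\to0$. The update sends $\theta$ to the projection onto $\Theta$ of
$$-\frac{\rho g^2}{\gamma\,(1+\rho L_0+\rho\gamma\theta^2/2)}\;\theta.$$
As $h\to0$, the fraction tends to $2\beta\tau/(\gamma(1+\tau))>1$, uniformly on $\Theta$. For small $h$, the losses are at most $\bar\ell$ and the model alternates between $h$ and $-h$. ∎

### B.7 Proof of Proposition 5.5

Here $w(x)=1+\frac12\ln(1+x^2)$. For $x,y,z\ge0$, put $d=\ln\frac{1+y^2}{1+x^2}$ and $H(x)=\frac12\big(x^2-\ln(1+x^2)\big)$. Minimizing over $z$ gives
$$2w(x)y(y-z)-w(x)y^2+w(y)z^2\ge y^2\Big(\frac d2-\frac{d^2}{4w(y)}\Big).$$
We have $e^{-d}-1+d\ge d^2/(2+d_+)$ and $2+d_+\le2w(y)$. Therefore
$$\frac{y^2d}{2}-H(y)+H(x)=\frac{1+y^2}{2}\,(e^{-d}-1+d)\ge\frac{(1+y^2)d^2}{4w(y)}.$$
Combining the two displays,
$$2w(x)y(y-z)\ge\big[w(x)y^2-w(y)z^2\big]+\big[H(y)-H(x)\big]+\frac{d^2}{4w(y)}.$$
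Take $(x,y,z)$ to be the values of $r_s$ at $\theta^{(t-1)},\theta^{(t)},\theta^{(t+1)}$, multiply by $n_s$, and sum over $s$. The left side is nonpositive, by the argument for (4) applied at $\theta^{(t)}$ in the direction of $\theta^{(t+1)}$. The two brackets telescope in $t$ and have bounded partial sums. Hence $d\to0$ for every group, so $L_s(\theta^{(t+1)})-L_s(\theta^{(t)})\to0$. The limit-point argument of App. B.2 then gives $\|\theta^{(t+1)}-\theta^{(t)}\|\to0$. ∎
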